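# Release Calendars for Product Features with Fixed Costs and Submodular Revenues

Claude

*Autonomous unpublished manuscript*

A release manager bundles a finite set of features into successive releases while compound Poisson shocks erode the revenue that each feature adds. Adelman and Mancini showed that she can ignore the market without loss when releases carry no fixed cost and revenue is multiplicatively separable. Assuming that revenue is submodular in the feature set, we obtain guarantees without these two conditions. With separable revenue, a fixed release sequence earns at least the fraction $1+\varepsilon\ln\varepsilon/(1-\varepsilon)$ of the optimal gain, where $\varepsilon$ is the largest cost-to-revenue ratio in a deterministic plan. This fraction is best possible. For arbitrary fixed costs, a calendar fixed in advance, with one go/no-go decision per release, earns at least $1/5$ of the optimal gain under separability and at least $1/15$ without it. Calendars cannot guarantee more than $1/e$, and they guarantee no positive fraction if submodularity is dropped.

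*Key words:* release management; semi-Markov decision processes; quasi-open-loop policies; adaptivity gap

## 1. Introduction

Firms like to settle the contents and dates of their releases in advance. The price of such a commitment is that the plan cannot respond to the market. Adelman and Mancini (2014), henceforth AM, identify a setting in which this price is zero. Their Theorems 2 and 3 show that a *quasi-open-loop* policy, one that never looks at the market, is optimal under two conditions: releases have no fixed cost, and each shock reduces the revenue of every possible product by the same percentage.

Fixed costs are a main reason for bundling features, and they break this result. For that case AM propose a heuristic based on approximate dynamic programming (ADP). It does well in their experiments, but no worst-case guarantee is given. We bound the price of commitment for every fixed cost, when revenue is submodular in the feature set. Performance is measured by the *gain* in expected profit over never releasing anything.

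Our first result (Theorem 1) determines exactly how AM's theorem degrades under separable revenue. If fixed costs absorb at most a share $\varepsilon$ of the revenue of each release in a certain deterministic plan, then a quasi-open-loop policy earns at least
$$h(\varepsilon):=1+\frac{\varepsilon\ln\varepsilon}{1-\varepsilon},\qquad h(0):=1,$$
times the optimal gain. No larger factor is valid. The case of zero fixed costs needs no submodularity and is AM's optimality theorem.

Since $h(\varepsilon)\to0$ as $\varepsilon\to1$, a uniform guarantee requires some market information. Our main result (Theorem 2) shows that one bit per release is enough. The manager computes the bundles, their order and their dates from a deterministic dynamic program. Afterwards she only cancels a release if the market has passed a preset threshold on its start date. With submodular revenue, this policy earns at least $1/15$ of the optimal gain, for any fixed cost, development times and shock distribution. The fraction rises to $1/5$ if marginal revenues are convex in the market level, as they are under separability.

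We also prove three negative results (Proposition 3). Calendars cannot guarantee more than $1/e$, even with additive separable revenue. They guarantee nothing without submodularity. Finally, AM's ADP heuristic, run with the least solution of its linear program, can earn an arbitrarily small fraction of the optimal gain on an additive instance with two features.

Related work is discussed in §2. The model and assumptions appear in §3 and §4. We prove Theorem 1 in §5 and Theorem 2 in §6, and conclude in §7.

## 2. Literature Review

The closest work is AM, together with the general theory of quasi-open-loop optimality in Adelman and Mancini (2016). Both give sufficient conditions for exact optimality. The modified discount factor, and the deterministic upper bound used in §5, are theirs. We know of no earlier worst-case guarantee for this model with fixed costs or nonseparable revenue.

The ratio between the best adaptive and nonadaptive values is the *adaptivity gap* of Dean et al. (2008). Gupta et al. (2017) and Bradac et al. (2019) bound it by 3 and 2, respectively, for monotone submodular probing. They simulate the adaptive policy and follow the resulting path. Dughmi et al. (2026) use this method to show that a fixed menu of batches loses at most a factor of 2 in a search problem with setup costs. These results concern independent items, whereas here one persistent market drives all rewards. Accumulating randomness can matter, since stochastic orienteering has an unbounded gap (Bansal and Nagarajan 2015).

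We also start from a simulated path. The difficulty is that some of its releases may be worthwhile only because the simulated market stayed calm for unusually long. We therefore thin the path by a rule that looks at the *future* of the simulation. The rule is built from familiar tools: truncated means (Dean et al. 2008), random priorities (Duffield et al. 2007), extremal processes (Dwass 1964), and backward iteration of random maps (Loynes 1962, Propp and Wilson 1996).

## 3. Semi-Markov Decision Process Formulation

### 3.1. Description

Let $F$ be the finite set of available features. Developing a nonempty bundle $\phi\subseteq F$ takes time $\tau(\phi)>0$ and costs $c\ge0$, paid at the start. The mapping $\tau$ is arbitrary.

The market level $Z$ is a compound Poisson process with $Z_0=0$. Its jump measure $\nu$ on $(0,\infty)$ has total mass $\lambda<\infty$. When the features in $S$ have been released, revenue accrues at rate $g(Z_t,S)$, where $g$ is measurable, bounded and nonnegative. Cash flows are discounted at rate $\beta>0$.

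The manager's information is a filtration $(\mathcal G_t)$ to which $Z$ is adapted, with the increments of $Z$ after $t$ independent of $\mathcal G_t$. A policy chooses stopping times $T_i$ and disjoint $\mathcal G_{T_i}$-measurable bundles $\phi_i$, with $T_{i+1}\ge T_i+\tau(\phi_i)$. We set $T_i=\infty$ if there is no $i$th release and omit such terms from sums. Write $S_i=\phi_1\cup\dots\cup\phi_i$.

This formulation contains AM's model: take $Z=\ln(X/x_0)$, where $X$ is their intensity process. They allow idling only in multiples of a fixed period. We allow any idle time, which can only raise the optimal value.

### 3.2. The Gain of a Policy

For $\phi$ disjoint from $S$, let $\Delta(z,S,\phi)=g(z,S\cup\phi)-g(z,S)$. The net value of starting $\phi$ at market level $z$ is
$$q(z,S,\phi):=-c+E\int_{\tau(\phi)}^\infty e^{-\beta t}\Delta(z+Z_t,S,\phi)\,dt .$$
Let $V^0\ge 0$ be the expected profit from never releasing. By telescoping $g$ and applying the strong Markov property, the expected profit of a policy $\pi$ is $V^0+G(\pi)$, where
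$$G(\pi)=E\sum_i e^{-\beta T_i}q(Z_{T_i},S_{i-1},\phi_i).\tag{1}$$
Put $G^*=\sup_\pi G(\pi)$. Since $V^0\ge0$, each of our guarantees for the gain also holds for total profit.

A *fixed sequence* is a policy with deterministic bundles and start times. AM's quasi-open-loop policies are fixed sequences. Conversely, a fixed sequence with no idle time between releases is quasi-open-loop. For a deterministic list $\phi_1,\dots,\phi_n$ of disjoint bundles, we write
$$t_i=\sum_{j<i}\tau(\phi_j),\qquad P_i=\phi_1\cup\dots\cup\phi_i .$$

## 4. Assumptions

The first assumption holds throughout and follows from AM's Assumption 5. The others are imposed only where stated.

**Assumption 1 (Monotonicity).** $\Delta(z,S,\phi)$ is nonnegative and nonincreasing in $z$.

**Assumption 2 (Submodularity).** $\Delta(z,S,\phi)\ge\Delta(z,S',\phi)$ whenever $S\subseteq S'$ and $\phi\cap S'=\emptyset$.

**Assumption 3 (Convexity).** $\Delta(z,S,\phi)$ is convex in $z$.

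**Assumption 4 (Multiplicative Separability).** $g(z,S)=e^{-z}g(0,S)$.

AM use the diminishing-returns inequality of Assumption 2 in their Proposition 5, and it holds for the additive revenues in their experiments. Their Assumption 11 says that a shock $\xi$ multiplies revenue by $\vartheta^*(\xi)$. It gives Assumption 4 if we take the jumps of $Z$ to be $-\ln\vartheta^*(\xi)$. Assumption 4 implies Assumption 3.

The functions $q$ and $q^+=\max\{q,0\}$ are nonincreasing in $z$. They are nonincreasing in $S$ under Assumption 2 and convex in $z$ under Assumption 3.

## 5. The Case with Separable Revenue

Assumption 4 holds in this section.

### 5.1. A Deterministic Plan

Let $\gamma=\beta+\int(1-e^{-\zeta})\,\nu(d\zeta)$, so that $Ee^{-\beta t-Z_t}=e^{-\gamma t}$. Then
$$q(z,S,\phi)=e^{-z}R(S,\phi)-c,\qquad R(S,\phi):=e^{-\gamma\tau(\phi)}\Delta(0,S,\phi)/\gamma .$$
Define
$$W(S)=\max\Big\{0,\ \max_{\emptyset\ne\phi\subseteq F\setminus S}\big[R(S,\phi)-c+e^{-\gamma\tau(\phi)}W(S\cup\phi)\big]\Big\}.\tag{2}$$
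The values $1+\gamma W(S)/g(0,S)$ form the least solution of AM's approximate linear program. For $c=0$ they are AM's optionality multipliers.

Let $\phi_1,\dots,\phi_n$ be a shortest list attaining $W(\emptyset)$, and put $R_i=R(P_{i-1},\phi_i)$. Thus $W(\emptyset)=\sum_i(R_i-c)e^{-\gamma t_i}$. The *cost share* is $\varepsilon=\max_i c/R_i$, with $\varepsilon=0$ if $c=0$ or $n=0$.

Under Assumption 2, every $R_i$ exceeds $c$, and so $\varepsilon<1$. Indeed, suppose $R_i\le c$. Running the later bundles directly from $P_{i-1}$ yields at least $W(P_i)\ge R_i-c+e^{-\gamma\tau(\phi_i)}W(P_i)$, which gives a shorter optimal list.

Most of our examples are *single-feature instances*. These have $c>0$ and
$$g(z,S)=e^{-z}\Big(v_0+\sum_{f\in S}v_f\Big),\qquad \tau(\phi)=\sum_{f\in\phi}\tau_f+D(|\phi|-1).$$
We choose $v_f$ so that $R_f:=R(S,\{f\})$ takes a prescribed positive value. We then take $D$ so large that $R<c$ for all larger bundles. Such instances have additive revenue and satisfy all of AM's assumptions.

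### 5.2. A Sharp Guarantee for Quasi-Open-Loop Policies

**Theorem 1.** *Suppose Assumption 4 holds, and that either $c=0$ or Assumption 2 holds. Let $\bar\pi$ develop, in order and without idling, those $\phi_i$ for which $R_ie^{-\gamma t_i}\ge c$.*

*(i) $G(\bar\pi)\ge h(\varepsilon)W(\emptyset)\ge h(\varepsilon)G^*$.*

*(ii) For every $\varepsilon\in(0,1)$ and $\alpha>h(\varepsilon)$, there is a single-feature instance with cost share $\varepsilon$ in which every fixed sequence gains less than $\alpha G^*$.*

*Proof.* (i) We first verify AM's bound $G^*\le W(\emptyset)$ for our policy class. Let $Y_t=e^{-\beta t-Z_t}$ and $Y_\infty=0$. Since $e^{-z}R-c\le e^{-z}(R-c)$, equation (2) gives
$$e^{-\beta T_i}q(Z_{T_i},S_{i-1},\phi_i)\le Y_{T_i}\big[W(S_{i-1})-e^{-\gamma\tau(\phi_i)}W(S_i)\big]$$
for any policy. Also $E[Y_{T_{i+1}}\mid\mathcal G_{T_i}]\le e^{-\gamma\tau(\phi_i)}Y_{T_i}$. The expectations therefore telescope to at most $W(\emptyset)$.

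If $c=0$ or $n=0$, then $\bar\pi$ runs the whole list and gains $W(\emptyset)$. Otherwise, each retained bundle starts no later than $t_i$ and follows a subset of $P_{i-1}$. By Assumption 2,
$$G(\bar\pi)\ge\sum_i(R_ie^{-\gamma t_i}-c)^+ .\tag{3}$$

Let the random variable $\mathsf T$ equal $t_i$ with probability $(R_i-c)e^{-\gamma t_i}/W(\emptyset)$. Assumption 2 makes $W$ nonincreasing, so
$$P(\mathsf T\ge t_i)=e^{-\gamma t_i}W(P_{i-1})/W(\emptyset)\le e^{-\gamma t_i}.$$
Hence $\mathsf T$ is stochastically smaller than an exponential variable of rate $\gamma$. Furthermore,
$$\frac{(R_ie^{-\gamma t}-c)^+}{(R_i-c)e^{-\gamma t}}=\Big(1-\frac{c\,(e^{\gamma t}-1)}{R_i-c}\Big)^+\ge\frac{(1-\varepsilon e^{\gamma t})^+}{1-\varepsilon},$$
and the last expression is nonincreasing in $t$. The sum in (3) is therefore at least
$$W(\emptyset)\int_0^\infty\frac{(1-\varepsilon e^{\gamma t})^+}{1-\varepsilon}\,\gamma e^{-\gamma t}dt=h(\varepsilon)W(\emptyset).$$

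(ii) Take $n$ features with $R_f=1$ and $\tau_f=\eta$. Let $c=\varepsilon$, and let shocks of size $K$ arrive at rate one. A feature started at a deterministic time $t$ contributes $e^{-\beta t}(e^{-(1-e^{-K})t}-\varepsilon)$. Thus a fixed sequence gains at most
$$\sum_{i=0}^{n-1}\big(e^{-(1-e^{-K})i\eta}-\varepsilon\big)^+ .$$
Starting features one after another until the first shock gains $(1-\varepsilon)\sum_{i=0}^{n-1}e^{-(1+\beta)i\eta}$. Let $K\to\infty$ and $\beta\to0$, then $n\to\infty$, and finally $\eta\to0$. The ratio of the two quantities tends to
$$\frac1{1-\varepsilon}\int_0^\infty(e^{-t}-\varepsilon)^+dt=h(\varepsilon).\qquad\square$$

For example, a cost share of 1% means that ignoring the market forfeits less than 5% of the optimal gain. When margins are thin, it can forfeit nearly all of it.

## 6. The Case with Arbitrary Fixed Costs and Submodular Revenue

We now drop separability. Assumption 2 holds in §§6.1–6.4.

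### 6.1. Release Calendars

A *calendar* is a list of disjoint bundles $\phi_1,\dots,\phi_n$ with its dates $t_1,\dots,t_n$. A *calendar policy* either starts $\phi_i$ at time $t_i$ or cancels it and leaves its slot empty. The *nominal value* of a calendar is
$$\sum_i e^{-\beta t_i}Eq^+(Z_{t_i},P_{i-1},\phi_i).$$
The largest nominal value is $\Gamma:=\Gamma(0,\emptyset)$, where
$$\Gamma(t,S)=\max\Big\{0,\ \max_{\emptyset\ne\phi\subseteq F\setminus S}\big[e^{-\beta t}Eq^+(Z_t,S,\phi)+\Gamma(t+\tau(\phi),S\cup\phi)\big]\Big\}.\tag{4}$$
This dynamic program is deterministic and has finitely many reachable states. If $\tau$ is additive, then $S$ determines $t$ and there are $2^{|F|}$ states, as in AM. If $c=0$ and revenue is separable, then $\Gamma(t,S)=e^{-\gamma t}W(S)$ and (4) reduces to their recursion.

Fix a calendar attaining $\Gamma$. Let $\hat\pi$ start $\phi_i$ exactly when $q(Z_{t_i},P_{i-1},\phi_i)\ge0$. This is a threshold test on $Z_{t_i}$.

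**Theorem 2.** *Under Assumptions 1 and 2, for every $c\ge0$,*
$$\Gamma\le G(\hat\pi)\le G^*\le15\,\Gamma .$$
*If Assumption 3 also holds, in particular if revenue is separable, then $G^*\le5\,\Gamma$. If $c=0$, then $\hat\pi$ never cancels and is quasi-open-loop.*

The first inequality follows from (1) and Assumption 2, because the features released before $t_i$ form a subset of $P_{i-1}$. The last claim holds because $q\ge0$ when $c=0$. We prove the two upper bounds in §§6.2–6.4.

The empty slots are not needed for the guarantee. A manager who moves to the next bundle immediately after a cancellation tests $\phi_i$ no later than $t_i$. Since $e^{-\beta t}q^+(Z_t,P_{i-1},\phi_i)$ is nonincreasing along every path, she also gains at least $\Gamma$. This variant is feasible under AM's restriction on idling.

### 6.2. Marking the Shocks

We will bound each net value from below by a hinge function. For $\kappa\in[0,\infty]$, define
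$$\ell_\kappa(z)=(1-\kappa z)^+,\qquad L(t,\kappa)=e^{-\beta t}E\ell_\kappa(Z_t),$$
with the convention $\infty\cdot0=0$. Also define
$$M(\theta)=\beta+\int\min\{\theta\zeta,1\}\,\nu(d\zeta),\qquad \psi(x,v)=\min\{1,\ e^x(1-xv)^+\}.$$
The function $M$ is continuous and nondecreasing, with limits $\beta$ and $\beta+\lambda$. The function $\psi$ is nonincreasing in $v$.

**Lemma 1.** *(i) $L(\cdot,\kappa)$ is nonincreasing and convex.*

*(ii) If $x,\theta>0$ and $\kappa<\infty$, then $L(x/M(\theta),\kappa)\ge e^{-x}\psi(x,\kappa/\theta)$.*

*Proof.* (i) The derivative of $E\ell_\kappa(Z_t)$ is
$$E\int[\ell_\kappa(Z_t+\zeta)-\ell_\kappa(Z_t)]\,\nu(d\zeta).$$
It is nonpositive. It is nondecreasing in $t$ because $\ell_\kappa$ is convex and $Z$ is nondecreasing. A product of nonnegative, nonincreasing, convex functions has the same three properties.

(ii) Let $\lambda_\theta=\nu([1/\theta,\infty))$ and $d_\theta=\int_{(0,1/\theta)}\zeta\,\nu(d\zeta)$, so that $M(\theta)=\beta+\lambda_\theta+\theta d_\theta$. Restrict to the event that no jump of size at least $1/\theta$ occurs by time $t$. Jensen's inequality, applied to the independent smaller jumps, gives
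$$L(t,\kappa)\ge e^{-(\beta+\lambda_\theta)t}(1-\kappa d_\theta t)^+ .$$
Set $t=x/M(\theta)$, $v=\kappa/\theta$ and $\delta=\theta d_\theta/M(\theta)\in[0,1]$. The right side becomes $e^{-x}e^{x\delta}(1-xv\delta)^+$. If $xv\ge1$, the claim is trivial. Otherwise $e^{x\delta}(1-xv\delta)$ is log-concave in $\delta\in[0,1]$. Its minimum is then attained at an endpoint and equals $\psi(x,v)$. $\square$

Now enlarge the probability space with randomness independent of $\mathcal G_\infty$. Give the $k$th shock, of size $\zeta_k$, the *mark* $M(U_k/\zeta_k)$, where the $U_k$ are independent and uniform on $(0,1)$. Shocks with $U_k/\zeta_k\le\theta$ arrive at rate $M(\theta)-\beta$. Since $M$ is continuous, the marks are uniform on $(\beta,\beta+\lambda)$.

Add an independent Poisson stream of *extra points* of rate $\beta$, with marks uniform on $(0,\beta)$. Together, the pairs (time, mark) form a Poisson process of unit intensity on $(0,\infty)\times(0,\beta+\lambda)$. Let $u_t$ be the minimum of $\beta+\lambda$ and all marks up to time $t$. Let $\mathcal F_t$ be generated by $\mathcal G_t$ and the marked points up to time $t$.

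**Lemma 2.** *Let $T$ be a $(\mathcal G_t)$-stopping time. Let $\kappa$ be $\mathcal G_T$-measurable, and finite whenever $Z_T>0$. For $x>0$, on $\{T<\infty\}$,*
$$E[L(x/u_T,\kappa)\mid\mathcal G_\infty]\ge e^{-\beta T-x}\int_0^1\psi(x,\kappa Z_T/v)\,dv .$$

*Proof.* Condition on $\mathcal G_\infty$. With probability $e^{-\beta T}$, independently of the $U_k$, there is no extra point by time $T$. We restrict to this event.

If $Z_T=0$, then $u_T=\beta+\lambda$, and the bound follows from $L(t,\kappa)\ge e^{-(\beta+\lambda)t}$. Otherwise $u_T=M(\theta)$, where $\theta=\min_kU_k/\zeta_k$ over the shocks up to $T$. For $w>0$,
$$P(\theta>w\mid\mathcal G_\infty)=\prod_k(1-w\zeta_k)^+\ge(1-wZ_T)^+ .$$
Thus $\theta$ stochastically dominates a uniform variable on $(0,1/Z_T)$. Lemma 1(ii) and the monotonicity of $\psi$ finish the proof. $\square$

The benefit of marking is that $u$ has the same dynamics for every shock distribution. It holds for an exponential time of rate $u$ and is then multiplied by an independent uniform variable.

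### 6.3. Thinning a Simulated Release Sequence

Fix $0<a<b$ and let
$$\frac1C=\frac{e^a}{a}+\int_a^b\frac{e^x}{x}\,dx.\tag{5}$$
Let $\mu$ be the probability law with an atom of mass $Ce^a/a$ at $a$ and density $Ce^x/x$ on $(a,b)$.

The next result selects a random set of times, $\{t:y_t>a\}$. The selected time up to $t$ never exceeds $b/u_t$, yet the chance that an instant is selected does not depend on the past.

**Proposition 1.** *There is a right-continuous process $y_t\in[a,b]$, depending on the future of $u$, with the following properties.*

*(i) For every $(\mathcal F_t)$-stopping time $T$, on $\{T<\infty\}$, the conditional law of $y_T$ given $\mathcal F_T$ is $\mu$.*

*(ii) Almost surely, $\int_0^t1\{y_s>a\}\,ds\le y_t/u_t$ for all $t$.*

*Proof.* For $y\in[a,b]$, define
$$\Psi_{H,Q}(y)=\max\{a,\ \min\{b,y/Q\}-H\}.$$
Let $H$ be standard exponential, $Q$ uniform on $(0,1)$, and $Y\sim\mu$, all independent. We claim that $\Psi_{H,Q}(Y)\sim\mu$.

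Write $\bar\mu(s)=P(Y>s)$. For $s\in[a,b)$ we have $E[Y;Y\le s]=Ce^s$, and so
$$P(Y/Q>s)=E\min\{1,Y/s\}=\bar\mu(s)+Ce^s/s .$$
On $(a,b)$, the derivative of $-e^{-s}\bar\mu(s)$ is $e^{-s}[\bar\mu(s)+Ce^s/s]$. Hence, for $x\in[a,b)$,
$$P(\Psi_{H,Q}(Y)>x)=\int_x^be^{-(s-x)}\big[\bar\mu(s)+Ce^s/s\big]ds=\bar\mu(x).$$
This proves the claim.

Starting from time $t$, let $H_k$ be the $k$th holding time of $u$ multiplied by the level held. The first holding time is measured from $t$. Let $Q_k$ be the factor by which $u$ is multiplied at the end of that period. Define
$$y_t=\lim_{k\to\infty}\Psi_{H_1,Q_1}\circ\dots\circ\Psi_{H_k,Q_k}(a).$$
If $Q_j\le a/b$, then $\Psi_{H_j,Q_j}$ is constant on $[a,b]$. This happens infinitely often almost surely. The limit therefore exists for all $t$ at once, and it is unchanged if the innermost argument $a$ is replaced by any point of $[a,b]$.

Seen from a stopping time $T$, the pairs $(H_k,Q_k)$ are independent copies of $(H,Q)$ and are independent of $\mathcal F_T$. Replace the innermost argument by an independent $Y\sim\mu$. Every finite composition then has conditional law $\mu$, which proves (i).

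For (ii), consider a holding period at level $u$ that ends at time $t'$ with factor $Q$. During this period,
$$y_t=\max\{a,\ \min\{b,y_{t'}/Q\}-u(t'-t)\}.$$
Thus $y_t/u_t$ has derivative $1\{y_t>a\}$ almost everywhere. Its left limit at $t'$ is $\min\{b,y_{t'}/Q\}/u\le y_{t'}/u_{t'}$, so its jumps are upward. Since $y_0/u_0>0$, (ii) follows. $\square$

**Proposition 2.** *Fix a policy, and let $r_i(z)=q^+(z,S_{i-1},\phi_i)$. Suppose that $A_i\ge0$ and $\kappa_i$ are $\mathcal G_{T_i}$-measurable, that $\kappa_i<\infty$ whenever $Z_{T_i}>0$, and that $A_i\ell_{\kappa_i}\le r_i$ on $[0,\infty)$. With $\omega_i=\kappa_iZ_{T_i}$,*
$$\Gamma\ge C\,E\sum_ie^{-\beta T_i}A_i\int_a^b\!\int_0^1\psi(x,\omega_i/v)\,dv\,\frac{dx}{x}.\tag{6}$$

*Proof.* Simulate the market, the marks and the policy. Put $\tau_i=\tau(\phi_i)$ and
$$p_i=\frac1{\tau_i}\int_0^{\tau_i}1\{y_{T_i+s}>a\}\,ds .$$
The development periods are disjoint, so Proposition 1(ii) gives
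$$\sum_{j<i}p_j\tau_j\le y_{T_i}/u_{T_i}.\tag{7}$$

Given the whole simulation, draw independent Bernoulli variables $I_i$ with means $p_i$. The bundles with $I_i=1$, in their original order, form a calendar. In it, $\phi_i$ has date $\sum_{j<i}I_j\tau_j$ and is preceded by a subset of $S_{i-1}$. The nominal value of this calendar is at most $\Gamma$. By Assumption 2, every realization therefore satisfies
$$\Gamma\ge\sum_iI_iA_iL\Big(\sum_{j<i}I_j\tau_j,\ \kappa_i\Big).$$
Average over the $I_i$, and then over the simulation. Independence, Lemma 1(i), Jensen's inequality and (7) yield
$$\Gamma\ge E\sum_iA_i\,p_i\,L(y_{T_i}/u_{T_i},\kappa_i).\tag{8}$$

Fix $i$, and write $B_s=1\{y_{T_i+s}>a\}$ and $\rho(y)=L(y/u_{T_i},\kappa_i)$. We have
$$(B_s-B_0)\big(\rho(y_{T_i})-\rho(a)\big)\ge0 .$$
Indeed, the second factor vanishes if $B_0=0$, and both factors are nonpositive if $B_0=1$. By Proposition 1(i), $E[B_s-B_0\mid\mathcal F_{T_i}]=0$. Since $\rho(a)$ is $\mathcal F_{T_i}$-measurable,
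$$E[B_s\rho(y_{T_i})\mid\mathcal F_{T_i}]\ge E[B_0\rho(y_{T_i})\mid\mathcal F_{T_i}]=C\int_a^bL(x/u_{T_i},\kappa_i)\,\frac{e^x}{x}\,dx .$$
Because $\tau_i$ is $\mathcal F_{T_i}$-measurable, averaging over $s\in[0,\tau_i]$ gives the same bound with $p_i$ in place of $B_s$. Substitute it into (8) and apply Lemma 2. $\square$

### 6.4. Proof of Theorem 2

Fix a policy $\pi$ and write $z_i=Z_{T_i}$. By (1),
$$G(\pi)\le E\sum_ie^{-\beta T_i}r_i(z_i).\tag{9}$$
We apply Proposition 2 with two choices of hinge. The numerical inequalities below are checked in Appendix A.

*The general case.* Take $A_i=r_i(z_i)$ and $\kappa_i=1/z_i$. Since $r_i$ is nonnegative and nonincreasing, $A_i\ell_{\kappa_i}\le r_i$. Also $\omega_i\le1$. For $x<1$, the inequality $e^x(1-x)\le1$ gives
$$\int_0^1\psi(x,\omega_i/v)\,dv\ge e^x\int_x^1(1-x/v)\,dv=e^x(1-x+x\ln x).$$
After division by $x$, the last expression has antiderivative $e^x(\ln x-1)$. For $(a,b)=(0.1,0.7)$,
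$$C\,\big[e^x(\ln x-1)\big]_a^b>1/15.\tag{10}$$
By (6) and (9), $G(\pi)\le15\,\Gamma$.

*The convex case.* Now each $r_i$ is convex. We choose the hinge as follows.

- If $r_i(z_i)=0$, take $A_i=\kappa_i=0$.
- If $r_i(z_i)>0$ and $z_i=0$, take $A_i=r_i(0)$ and $\kappa_i=\infty$.
- Otherwise use the supporting line at $z_i$. With $r_i'$ the right derivative, take $A_i=r_i(z_i)-z_ir_i'(z_i)$ and $\kappa_i=-r_i'(z_i)/A_i$.

In each case $A_i\ell_{\kappa_i}\le r_i$ and $A_i(1-\omega_i)=r_i(z_i)$.

Let $J(x)=\int_0^\infty[1-\psi(x,1/w)]\,dw$. The integrand vanishes beyond $w^*=x/(1-e^{-x})$, so
$$J(x)=x+\int_x^{w^*}\Big(1-e^x+\frac{xe^x}{w}\Big)dw=-xe^x\ln(1-e^{-x}).$$
The substitution $v=\omega_iw$ gives
$$\int_0^1\psi(x,\omega_i/v)\,dv\ge1-\omega_iJ(x),$$
and this is also true when $\omega_i=0$. For $(a,b)=(0.26,1.61)$,
$$\int_a^b\frac{J(x)}{x}\,dx=\big[x-(e^x-1)\ln(1-e^{-x})\big]_a^b<\ln\frac ba,\qquad C\ln\frac ba>\frac15.\tag{11}$$
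The double integral in (6) is therefore at least $(1-\omega_i)\ln(b/a)$. By (6) and (9), $G(\pi)\le5\,\Gamma$. Taking the supremum over $\pi$ completes the proof. $\square$

In AM's setting, a single policy enjoys both of our guarantees.

**Corollary 1.** *Under Assumptions 1, 2 and 4, $G(\hat\pi)\ge\max\{1/5,\ h(\varepsilon)\}\,G^*$.*

*Proof.* By Jensen's inequality, the list of §5.1 has nominal value at least the sum in (3). That sum is at least $h(\varepsilon)G^*$. Now apply Theorem 2. $\square$

### 6.5. Limits of Calendars and Comparison to the ADP Heuristic

Some constant loss is unavoidable, and submodularity cannot be omitted. Moreover, the ADP policy in equation (39) of AM has no guarantee like Theorem 2, although it observes the market at every epoch. We take that policy to use the least solution of its linear program, so that its first action is a maximizer in (2). The proof of the next result is in Appendix B.

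**Proposition 3.** *(i) For every $\alpha>1/e$, there is a single-feature instance in which every calendar policy gains less than $\alpha G^*$.*

*(ii) For every $\alpha>0$, there is a single-feature instance with $|F|=2$ in which the ADP policy gains less than $\alpha\Gamma$.*

*(iii) For every $\alpha>0$, there is an instance with $|F|=3$, satisfying Assumptions 1 and 4, in which every calendar policy gains less than $\alpha G^*$.*

## 7. Conclusion

Under separable, submodular revenue, the worst-case performance of quasi-open-loop policies is exactly $h(\varepsilon)$. The right to cancel a scheduled release turns this into a guarantee that is uniform in the fixed cost, and a weaker uniform guarantee survives without separability.

Two questions remain open. First, we have not determined the best constant for calendars. Under separable, submodular revenue it lies between $1/5$ and $1/e$. Second, the recursion (4), like AM's, has at least exponentially many states in $|F|$. We do not know whether a calendar with a constant guarantee can be found in polynomial time.

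## Appendix A: Verification of (10) and (11)

Let $\Sigma(x)=\sum_{k\ge1}x^k/(k\cdot k!)$. By (5),
$$1/C=e^a/a+\ln(b/a)+\Sigma(b)-\Sigma(a).$$
For $0\le x\le1.61$, twelve terms give $\Sigma(x)$ to within $10^{-8}$. The entries below are accurate to $10^{-6}$.

| $(a,b)$ | $e^a/a$ | $\ln(b/a)$ | $\Sigma(b)-\Sigma(a)$ | $1/C$ |
|---|---|---|---|---|
| $(0.1,\ 0.7)$ | 11.051709 | 1.945910 | 0.741810 | 13.739429 |
| $(0.26,\ 1.61)$ | 4.988193 | 1.823308 | 2.304959 | 9.116459 |

For the first pair, $[e^x(\ln x-1)]_a^b>0.9179$, and $15\times0.9179>13.76>1/C$. This proves (10). For the second pair, the bracket in (11) is less than $1.81<\ln(b/a)$, and $5\ln(b/a)>9.11653>1/C$. This proves (11). $\square$

## Appendix B: Proof of Proposition 3

Parts (i) and (ii) use a common scaling. Fix a compound Poisson process $\tilde Z$ and finitely many features with parameters $\tau_f,m_f>0$. For $\sigma>0$, form the single-feature instance with
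$$Z=\sigma\tilde Z,\qquad\beta=\sigma,\qquad c=1/\sigma,\qquad R_f=e^{\sigma m_f}/\sigma .$$
Starting $f$ at time $t$ has net value $(e^{\sigma(m_f-\tilde Z_t)}-1)/\sigma$. As $\sigma\to0$, its positive part converges uniformly to $(m_f-\tilde Z_t)^+$, and $\gamma\to0$. Discounting disappears on bounded time intervals. It therefore suffices to compare policies using these limiting rewards.

**(i)** Fix $n\ge2$, $\varrho\in(0,1)$, $K>1$, $\eta>0$ and a horizon $\bar T$. Let $w_j=\varrho^j$ for $1\le j\le n$, and let $w_{n+1}=0$. The process $\tilde Z$ has jumps of size $K^j$ at rate $w_j-w_{j+1}$. A feature of class $j$ has $m_f=K^j$ and $\tau_f=\eta K^j/w_j$. Each class contains enough features to fill $[0,\bar T]$.

A class-$j$ release dated $t$ has expected reward at most
$$K^je^{-w_jt}\le\frac{e^{\eta K^n}}{\eta}\int_t^{t+\tau_f}w_je^{-w_js}\,ds .$$
The quantity $\max_jw_je^{-w_js}$ is at most $w_1$ and at most $1/(es)$. For $s\ge1/w_n$ it equals $w_ne^{-w_ns}$. The slots of a calendar are disjoint. Splitting the integral at $1/w_1$ and $1/w_n$, we find that every calendar policy earns at most
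$$\frac{e^{\eta K^n}}{\eta}\Big(2+\frac{n-1}{e}\ln\frac1\varrho\Big).\tag{12}$$

Let $j(t)\in\{1,\dots,n+1\}$ be the least $j$ such that no jump of size at least $K^j$ has occurred by time $t$. Consider the policy that starts a feature of class $j(t)$ whenever it is free. It stops once $t\ge\bar T$, or $j(t)=n+1$, or more than $\sqrt K$ jumps have occurred. Each of its class-$j$ releases earns at least
$$K^j-\sqrt K\,K^{j-1}=(1-K^{-1/2})\,\tau_fw_j/\eta .$$
Since $w_{j(t)}$ is nonincreasing, the policy earns at least
$$\frac{1-K^{-1/2}}{\eta}\,E\Big[1\{\text{at most }\sqrt K\text{ jumps by }\bar T\}\int_0^{\bar T}w_{j(t)}\,dt\Big].\tag{13}$$

The joint law of $j(\cdot)$ and the jump times does not depend on $K$. The expected time spent with $j(t)\le j$ is $1/w_j$, so
$$E\int_0^\infty w_{j(t)}\,dt=1+(n-1)(1-\varrho).$$
Let $\eta\to0$, $K\to\infty$, $\bar T\to\infty$, $n\to\infty$ and $\varrho\to1$, in that order. The ratio of (12) to (13) tends to $1/e$.

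**(ii)** Fix $\delta\in(0,1)$. Take $(m_1,\tau_1)=(\delta,1)$ and $(m_2,\tau_2)=(1,2/\delta)$. Let $\tilde Z$ have unit jumps at rate $\ln(1/\delta)$.

Both values $q_f=R_f-c$ are positive, so the optimal list in (2) releases the two features separately. It puts feature 1 first if
$$q_1(1-e^{-\gamma\tau_2})>q_2(1-e^{-\gamma\tau_1}).$$
The ratio of the two sides tends to 2 as $\sigma\to0$. Hence the ADP policy starts with feature 1 for small $\sigma$. Feature 2 then has positive net value only if no jump occurs by time 1, which has probability $\delta$. The limiting gain is thus at most $2\delta$. The calendar consisting of feature 2 alone has limiting nominal value 1. It remains to take $\delta<\alpha/2$.

**(iii)** Let $F=\{0,1,2\}$ and $c=1$. Shocks have size $\ln2$ and rate $2\ln(3/2)$. Then $Y=e^{-Z_1}$ satisfies $EY=2/3$ and $P(Y=1)=4/9$. Put
$$X_1=(KY-2)^+,\qquad X_2=(2KY/3-1)^+ .$$
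At $K=3$ both have mean $4/9$, and in general $EX_1\ge2K/3-2$. We can therefore choose $K\in(3,9/2]$ with $\max\{EX_1,EX_2\}=1$. For this $K$, we have $X_1>X_2$ when $Y=1$, and $X_2>X_1$ when $Y=1/2$. Hence $E\max\{X_1,X_2\}>1$.

Let $g(z,F)=\gamma Ke^{-z}$, and let $g(z,S)=0$ for $S\ne F$. Completing the product at time $t$ is then worth $Ke^{-\beta t-Z_t}$. Set
$$\tau(\{0\})=\tau(\{1,2\})=1,\qquad\tau(\{1\})=\tau(\{2\})=\beta .$$
Every other bundle takes time $D$, where $K(2/3)^D\le1$. We let $\beta\to0$.

An adaptive policy can release feature 0 and observe $Y$. It then stops, or releases features 1 and 2 separately, or releases them together. Choosing the best option gives limiting gain $E\max\{X_1,X_2\}-1>0$.

A calendar policy earns revenue only if its bundles cover $F$ and none is cancelled. We may thus assume that it pays for its first release at time zero. There are three cases.

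- If it uses a bundle of duration $D$, it gains at most $-1+K(2/3)^D\le0$.
- If it uses $\{0\}$ and $\{1,2\}$, in either order, it gains at most $-1+EX_2\le0$.
- If it uses three singletons, it gains at most $-1+E(KY-2e^{-\beta(1+2\beta)})^+$, which tends to $-1+EX_1\le0$.

The best calendar gain therefore tends to zero, while $G^*$ stays bounded away from zero. Adding $\beta e^{-z}(1+|S|)$ to $g$ changes all gains by $O(\beta)$, so the conclusion also holds under AM's strict monotonicity assumption. $\square$
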